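# Selection and Cutting Algorithms for Convex Mixed Variable Simulation-Based Optimization with Cost Governed by the Variance at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm is given for mixed variable simulation optimization with unknown and unequal variances. Under convexity in the continuous variables and a fourth moment condition, the leading term of its sampling cost depends on the response variance at the solution, rather than on the largest variance in the domain. For normal responses with convex mean and convex standard deviation, $\tilde O(mn^4(1+\sigma_*^2/\varepsilon^2))$ independent samples yield an $\varepsilon$-optimal design with high probability. Here $n$ is the number of continuous variables, $m$ is the number of discrete settings, and $\sigma_*^2$ is the variance at a minimizer. If $\sigma_*=0$, the error after $N$ samples is almost surely at most $\exp(-cN/\log^4N)$ for large $N$. For responses with convex sample paths and range $b$, the same bound holds with $b/\varepsilon$ added in the parentheses. Lower bounds show that the dependence on $\varepsilon$ is optimal up to logarithmic factors, that convexity of the mean alone does not suffice, and that no generally valid stopping rule can match the fast rate.

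**Key words:** simulation optimization, mixed variable programming, ranking and selection, unequal variances, sample complexity

## 1 Introduction

We study the problem

$$\min_{x\in\Theta} f(x),\qquad f(x)=E[F(x,\omega)],$$

in which a design $x$ has continuous and categorical components and the response $F$ is available only through simulation. Each call returns one number and uses a fresh $\omega$, so neither derivatives nor common random numbers are available. The variance $\sigma^2(x)$ of the response is unknown and may differ by many orders of magnitude between designs.

Sriver, Chrissis, and Abramson [26] treated this problem by combining the pattern search of Audet and Dennis [2] with ranking and selection (R&S). They identified the growth of the sample sizes as a central difficulty. To resolve a difference $\delta$, Rinott's procedure [23] takes on the order of $\sigma^2(x)/\delta^2$ samples at a candidate $x$. They remarked that this number can be controlled if the standard deviation vanishes at the limit point and $\delta$ is reduced more slowly than it is.

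The obstacle is that $\delta$ must also keep pace with the optimality gap. Consider $F(x,\omega)=x^2+x\xi$, with $\xi$ standard normal. The noise vanishes at the minimizer, but a design with gap $\varepsilon$ has variance $\varepsilon$. Estimating its mean to within $\varepsilon$ therefore takes on the order of $1/\varepsilon$ samples. This raises the question addressed here: must a search pay for the noise at the designs it passes through, or only for the noise at the design it is looking for?

Sequential tests reduce the cost of easy comparisons in direct search [9], but still pay for the variance at the points compared. For convex $f$, polynomial sample bounds go back to Nemirovski and Yudin [21]; see also [1]. Carpentier [8] obtained $\tilde O(n^4/\varepsilon^2)$ with a center of gravity method, and smaller powers of $n$ are now known [13, 30]. These bounds assume a noise level that is valid on the whole domain, as do the studies of small noise in [3, 10].

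For noise proportional to the gap itself, linear convergence has been shown for an idealized evolution strategy [14]. The closest work is that of Zhan et al. [29], who extend [18]. They assume that $f$ is convex with quadratic growth and that the noise scale is at most $\|x-x_*\|$. Their polylogarithmic regret bound yields a sample bound of $\tilde O(1/\varepsilon)$. They also observe that, in a location-scale model, $\sigma$ can take over the role of $f$. All of their convergence rates are polynomial in the number of samples.

We show that, under convexity and moment conditions, one algorithm competes with every design $u$ at a cost determined by $\sigma(u)$. Given a budget $N$, it returns $\hat x$ with $f(\hat x)\le f(u)+\varepsilon$, with probability at least $1-\alpha$, whenever

$$N\ \ge\ C\,mn^4\Big(q_0+\frac{\sigma^2(u)}{\varepsilon^2}+\frac b\varepsilon\Big)\log\frac{2\Gamma}{\varepsilon}\,\log^4\frac{2N}{\alpha}. \tag{1}$$

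Here $C$ is an absolute constant, $\Gamma\ge\varepsilon$ bounds the median of $f+\sigma-\inf f$ for each discrete setting, and $q_0$ and $b$ describe the class of responses. The algorithm is not given $\sigma$, $\Gamma$, or $\varepsilon$. The two principal cases are the following.

1. The responses are normal, and $f$ and $\sigma$ are convex in the continuous variables. Then $q_0=3$ and $b=0$.
2. Each $F(\cdot,\omega)$ is convex in the continuous variables, with values in a fixed interval of length $b$. Then $q_0=2$.

Neither case requires smoothness or a growth condition, and minimizers of $\sigma$ need not minimize $f$. In the first case, the noise away from $u$ enters only through $\log\Gamma$. If it vanishes at a minimizer, then $\log(1/\varepsilon)$ samples suffice up to powers of $\log\log(1/\varepsilon)$, even when the noise is far larger than the gap at every other point. To our knowledge, no bound of this form was known for optimization from independent function values.

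Several ingredients are borrowed. Adding a standard error to a sample mean is the variance penalization of Maurer and Pontil [20], and Duchi and Namkoong [11] made it convex by maximizing over sample weights. Those methods observe each sampled function in its entirety. Combinations of mean and variance are also minimized in quantum Monte Carlo [27]. Cutting a convex body with an estimated gradient of a smoothed function follows [8], and applying a nonlinear transformation before smoothing follows [17]. The new steps are a selection rule that turns the noise into a *relative* error, and a cut that needs only a fixed relative accuracy.

We should be clear about the scope. The problems in [26] need not be convex, so our assumptions are stronger in that respect. Our bounds count simulation calls only, the constants are large, and the power of $n$ is not optimized.

Section 2 gives background, and Section 3 describes the algorithm. Section 4 proves the bounds. Section 5 treats termination and lower bounds, and Section 6 concludes.

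## 2 Background

### 2.1 Mixed Variables

A design is written $x=(x^c,x^d)$, where $x^d\in\{1,\dots,m\}$ labels a setting of the discrete variables. When $x^d=i$, the continuous part lies in a known convex body $\Theta_i\subset\mathbb R^n$, that is, a compact convex set with nonempty interior. Convexity of a function will always refer to $x^c$ with $x^d$ fixed.

As in [2, 26], the user may restrict the discrete search by means of neighbors. Each setting $i$ has a set $\mathcal N(i)\subseteq\{1,\dots,m\}$ containing $i$. The output $\hat x$ will be compared with every $u$ for which $u^d\in\mathcal N(\hat x^d)$, whatever its continuous part. If all settings are neighbors, the comparison is global.

### 2.2 Convex Bodies and Smoothing

A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance. Any convex body becomes isotropic after an affine change of coordinates. We write $\mathbb B(z,\rho)$ for a closed Euclidean ball and use three standard facts.

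**F1** [15]. An isotropic body $K$ satisfies $\mathbb B(0,1)\subseteq K\subseteq\mathbb B(0,n+1)$.

**F2** [4]. If $K$ is isotropic, a closed halfspace containing a point $z$ contains at least the fraction $1/e-\|z\|$ of its volume.

**F3** [22, 12]. If $\psi:\mathbb R^n\to[0,1]$ is log-concave, then so is its average $\Psi(z)$ over $\mathbb B(z,\rho)$. If $\psi$ is also Lipschitz on a neighborhood of this ball, then

$$\nabla\Psi(z)=\frac n\rho\,E[\psi(z+\rho\theta)\,\theta],$$

where $\theta$ is uniform on the unit sphere.

### 2.3 Selection with Unequal Variances

A *batch* at $x$ consists of $q\ge2$ independent responses $F_1,\dots,F_q$, with sample mean $\bar F$ and sample variance $S^2=\sum_j(F_j-\bar F)^2/(q-1)$. A classical R&S procedure uses $S$ to set the sample size. We instead fix the sample size and rank designs by the sample mean plus one standard error. This ranking preserves convexity.

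**Lemma 2.1** *The function $x\mapsto E[\bar F+S/\sqrt q]$ is convex in each of the following cases.*

*(a) $F(\cdot,\omega)$ is convex for almost every $\omega$.*

*(b) $f$ and $\sigma$ are convex, and $F(x,\cdot)$ has the law of $f(x)+\sigma(x)\xi$, where the law of $\xi$ does not depend on $x^c$.*

*(c) $f$ is $\mu$-strongly convex, $F(\cdot,\omega)$ has a $\Lambda(\omega)$-Lipschitz gradient, and $q\ge1+E[\Lambda^2]/\mu^2$.*

**Proof.** By the Cauchy–Schwarz inequality,

$$\frac S{\sqrt q}=\max\Big\{\sum_j a_jF_j:\ \sum_ja_j=0,\ \|a\|^2\le\frac1{q(q-1)}\Big\}. \tag{2}$$

Since $\sum_j a_j=0$, we have $|a_j|\le\|a\|\sqrt{(q-1)/q}\le1/q$ (Samuelson's inequality [24]). Thus $\bar F+S/\sqrt q$ is a maximum of nonnegative combinations of the $F_j$, which proves (a). This is a case in which the weighted representation of [11] is exact for every sample.

In case (b), $E[S]$ is a constant multiple of $\sigma(x)$.

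In case (c), put $\bar\Lambda^2=\sum_j\Lambda(\omega_j)^2/(q(q-1))$. Each sum in (2) becomes convex when $\bar\Lambda\|x^c\|^2/2$ is added, and hence so does their maximum. Taking expectations and using $E[\bar\Lambda]\le\mu$ completes the proof. ∎

The continuous search is stated in terms of the following abstraction.

**Definition 2.2** *An* admissible sampler *on a convex body $K$ returns, at any $x\in K$, a fresh random pair $(A,B)$ with $B\ge0$ such that*

$$E[A]=f(x),\qquad E[B]=w(x),\qquad \operatorname{Var}A\le4w(x)^2,\qquad\operatorname{Var}B\le4w(x)^2,$$

*and such that $h=f+w$ is a finite convex function on $K$.*

Our main example, with $b\ge0$ specified in Section 4, is

$$A=\bar F,\qquad B=\frac S{\sqrt q}+\frac bq. \tag{3}$$

## 3 The MSC Algorithm

Procedure SC (select and cut), shown in Figure 1, searches one convex body. Its inputs are a sampler, a number of iterations $T$, and a significance level $\alpha\in(0,1)$. It uses the constants

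$$r=\tfrac1{30},\qquad s=6\cdot10^6,\qquad M=2\cdot10^9n^3\ell^2,\qquad L=\sqrt{M/\ell},$$

where $\ell$ is the least positive integer for which $24TMe^{-\ell}\le\alpha$. Thus $\ell=O(\log(2nT/\alpha))$.

Sampling has two stages. The *first stage* at $x$ draws $8\ell+1$ groups of $s$ pairs. Let $\hat f(x)$ and $\hat w(x)$ be the medians of the group means of $A$ and $B$, respectively, and set

$$\hat h(x)=\hat f(x)+\hat w(x),\qquad \hat U(x)=\hat f(x)+\tfrac12\hat w(x).$$

The *second stage* at $x$ is given a level $t$ and a scale $\gamma>0$. It draws $\ell$ new groups of $s$ pairs. With $H_1,\dots,H_\ell$ denoting the group means of $A+B$, it forms

$$V=\exp\Big(-\frac{\hat h(x)-t}\gamma\Big)\sum_{j=0}^{\ell}\frac1{j!}\prod_{i=1}^j\frac{\hat h(x)-H_i}\gamma, \tag{4}$$

and returns the projection $W$ of $V$ onto $[-L,L]$. The series, a device of Bhanot and Kennedy [5], removes almost all of the bias caused by exponentiating an estimate.

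---

**Procedure SC$(K_0,T,\alpha)$**

For $k=0,1,\dots,T-1$, choose coordinates in which $K_k$ is isotropic and do the following.

1. POLL step: Draw $X_1,\dots,X_M$ uniformly from $\mathbb B(0,r)$ and run the first stage at each. Let $\bar x$ be the point with the *largest* value of $\hat h$, and set $z=\frac32\bar x$.

2. EXPANSION step: Draw $Y_1,\dots,Y_M$ uniformly from $\mathbb B(z,r/2)$. Draw uniform unit vectors $\theta_1,\dots,\theta_M$ and set $Z_j=z+\frac r2\theta_j$. Run the first stage at each $Y_j$ and $Z_j$.

3. SELECTION step: Let $t=t_k$ be the smallest value of $\hat U$ seen in all iterations so far, and let $\hat x$ be a design attaining it. Let $\gamma\ge0$ be the $(M/2)$-th smallest of the numbers $\hat h(Y_j)-t$.

4. CUT step: If $\gamma>0$, run the second stage at each $Z_j$ to obtain $W_j$, and set $g=\frac1M\sum_jW_j\theta_j$. If $\gamma=0$ or $g=0$, use any nonzero $g$. Set
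$$K_{k+1}=\{x\in K_k:\ g^T(x-2z)\ge0\}.$$

Return: $\hat x$ and $U=t_{T-1}$.

*Figure 1: Selection and cutting on one convex body.*

---

The statistic $\hat U$ lies about halfway between $f$ and $h$. Because it lies above $f$, the level $t$ is an upper confidence bound for the incumbent. Because it lies below $h$ by a multiple of $w$, the noise at each sampled point is at most a constant times the height $h-t$ of that point.

The mixed variable select and cut (MSC) algorithm in Figure 2 compares discrete settings through the bounds returned by SC.

---

**MSC Algorithm**

Initialization: Choose a batch size $q$, an integer $T\ge5$, a level $\alpha\in(0,1)$, and a starting setting $i$.

1. For each $j\in\mathcal N(i)$ not yet examined, run SC$(\Theta_j,T,\alpha/m)$ with the sampler (3), and store its output $(\hat x_j,U_j)$.

2. If $U_j<U_i$ for some $j\in\mathcal N(i)$, set $i=j$ and return to Step 1. Otherwise, return $\hat x=(\hat x_i,i)$.

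*Figure 2: MSC algorithm for stochastic optimization.*

---

## 4 Proof of Convergence

Throughout, $F$ is measurable, $f_*=\inf_\Theta f$ is finite, and $C$ denotes an absolute constant whose value may change. We make the following assumptions.

**A1:** Every simulation call uses an independent $\omega$, and $\sigma(x)<\infty$ for all $x\in\Theta$.

**A2:** For known constants $\kappa,b\ge0$ and all $x\in\Theta$,
$$E[(F(x,\omega)-f(x))^4]\le\kappa\sigma^4(x)+b^2\sigma^2(x).$$

**A3:** For a known integer $q_0\ge\max\{2,\kappa\}$ and every $q\ge q_0$, the function $E[\bar F+S/\sqrt q]$ is convex.

Assumption **A2** holds for normal responses with $(\kappa,b)=(3,0)$, and for responses confined to an interval of length $b$ with $\kappa=0$. When $b=0$, it restricts only the shape of the distribution, and $\sigma$ may be unbounded on $\Theta$. Lemma 2.1 gives sufficient conditions for **A3**. In particular, case (c) applies to smooth nonconvex responses on a region where $f$ is strongly convex.

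We let $\Gamma>0$ be any number such that $f+\sigma\le f_*+\Gamma$ on at least half the volume of each $\Theta_i$. Such a number always exists.

### 4.1 Controlling Estimation Errors

**Lemma 4.1** *Under **A1**–**A3**, the sampler (3) is admissible for every $q\ge q_0$, and $b/q\le w(x)\le\sigma(x)/\sqrt q+b/q$.*

**Proof.** Convexity of $h$ follows from **A3**, and the bounds on $w$ follow from $E[S^2]=\sigma^2$. Both variances are at most $\sigma^2/q$, so it suffices to show that $\sigma/\sqrt q\le2w$. This is immediate if $\sigma^2\le b^2/q$. Otherwise, **A2** and $q\ge\kappa$ give

$$E[S^4]=\sigma^4+\frac{E[(F-f)^4]}q-\frac{q-3}{q(q-1)}\sigma^4\le4\sigma^4.$$

Hölder's inequality then gives $E[S]\ge(E[S^2])^{3/2}/(E[S^4])^{1/2}\ge\sigma/2$. ∎

From here through Theorem 4.7, the sampler is any admissible one. A first stage is called *accurate* if $|\hat f-f|\le w/600$ and $|\hat w-w|\le w/600$.

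**Lemma 4.2** *A first stage at $x$ is accurate with probability at least $1-2e^{-\ell}$. If it is accurate, then $f(x)\le\hat U(x)$, and every $t\le\hat U(x)$ satisfies*

$$0\le w(x)\le3(h(x)-t),\qquad|\hat h(x)-h(x)|\le\frac{h(x)-t}{100}. \tag{5}$$

**Proof.** By Chebyshev's inequality, a group mean errs by more than $w/600$ with probability at most $1/4$. By Hoeffding's inequality, each median does so with probability at most $e^{-(8\ell+1)/8}$. Accuracy implies $f\le\hat U\le h-w/3$ and $|\hat h-h|\le w/300$, from which (5) follows. ∎

**Lemma 4.3** *Condition on an accurate first stage at $x$, on $t\le\hat U(x)$, and on $\gamma>0$. Then the second stage satisfies*

$$E[W^2]\le1,\qquad\big|E[W]-e^{-(h(x)-t)/\gamma}\big|\le2/L.$$

**Proof.** Put $p=(h(x)-t)/\gamma$, $\hat p=(\hat h(x)-t)/\gamma$, and $R_i=(\hat h(x)-H_i)/\gamma$. The $R_i$ are independent with mean $\hat p-p$. By (5), $|\hat p-p|\le p/100$ and

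$$\operatorname{Var}R_i\le\frac{16w^2}{s\gamma^2}\le\frac{144p^2}s\le\Big(\frac p{100}\Big)^2.$$

Hence $\|R_i\|_{L^2}\le p/50\le\hat p$. The triangle inequality in (4) now gives $\|V\|_{L^2}\le\exp(-\hat p+\|R_1\|_{L^2})\le1$.

By independence, $E[V]$ is a partial sum of the series $e^{-p}=e^{-\hat p}\sum_j(\hat p-p)^j/j!$. Therefore

$$|E[V]-e^{-p}|\le2^{-\ell}e^{-\hat p+2|\hat p-p|}\le2^{-\ell}\le1/L,$$

where the last step uses $e^{-\ell}\le1/M$. Finally, $|W|\le|V|$ and $E|V-W|\le E[V^2]/L$. ∎

The level $t$ and the scale $\gamma$ depend on the directions $\theta_j$. We therefore need a deviation bound that is uniform in both. For $t\in\mathbb R$ and $\gamma>0$, define

$$\psi(x)=\exp\big(-\max\{h(x)-t,0\}/\gamma\big)\quad\text{for }x\in K_k,$$

and $\psi(x)=0$ elsewhere. This function is log-concave.

**Lemma 4.4** *Fix $z$ and a unit vector $v$. With probability at least $1-(2M+4)e^{-\ell}$, we have $\max_j|\theta_j^Tv|\le\sqrt{2\ell/n}$ and, simultaneously for all $t$ and all $\gamma>0$,*

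$$\Big|\frac1M\sum_j\psi(Z_j)\theta_j^Tv-E\big[\psi(z+\tfrac r2\theta)\theta^Tv\big]\Big|\le\sqrt{\frac{8\ell}{nM}}. \tag{6}$$

**Proof.** The variable $\theta^Tv$ is symmetric, and its even moments are at most those of a normal variable with variance $1/n$. Thus $E[e^{\lambda\theta^Tv}]\le e^{\lambda^2/(2n)}$, and the first claim fails with probability at most $2Me^{-\ell}$.

On $K_k$, each $\psi$ is a probability mixture of the indicators $1\{h\le a\}$, $a\in\mathbb R$. It therefore suffices to prove (6) for these indicators. Let $D$ be $M$ times the supremum over $a$ of the left side of (6).

Let $\zeta_j$ be independent random signs. When the points are sorted by $h(Z_j)$, the sums $\sum_j\zeta_j1\{h(Z_j)\le a\}\theta_j^Tv$ are partial sums of one sequence. Symmetrization, followed by Lévy's maximal inequality conditional on the $\theta_j$ (see [16] for both), gives

$$E[e^{\lambda D}]\le2E\big[e^{2\lambda|\sum_j\zeta_j\theta_j^Tv|}\big]\le4e^{2\lambda^2M/n},\qquad\lambda>0.$$

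Markov's inequality with the best $\lambda$ yields $P(D>\sqrt{8M\ell/n})\le4e^{-\ell}$. ∎

### 4.2 Behavior of the Cuts

Fix an iteration $k$ and condition on all earlier ones. Every sampled point lies in $\mathbb B(0,2r)$, which is interior to $K_k$ by **F1**. Since $\|2z\|\le1/10$, fact **F2** shows that each side of the cut has more than a quarter of the volume. Thus $K_{k+1}$ is always a convex body, and

$$\operatorname{vol}K_{k+1}\le\tfrac34\operatorname{vol}K_k. \tag{7}$$

It remains to show that a good point is unlikely to be cut off. Let $X$ and $Y$ be fresh uniform points of $\mathbb B(0,r)$ and $\mathbb B(z,r/2)$. Call the iteration *typical* if both of the following hold:

- All $3M$ first stages are accurate.
- The empirical distribution functions of the $h(X_j)$ and the $h(Y_j)$ are uniformly within $0.01$ of the distribution functions of $h(X)$ and $h(Y)$, respectively.

By the Dvoretzky–Kiefer–Wolfowitz inequality [19], each of the two approximations fails with probability at most $2e^{-2M/10^4}\le2e^{-\ell}$. The iteration is therefore typical with probability at least $1-(6M+4)e^{-\ell}$.

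**Lemma 4.5** *Suppose the iteration is typical and $u\in K_k$ satisfies $h(u)<t$. Then $\gamma>0$, $u\ne2z$, and the unit vector $v$ in the direction $u-2z$ satisfies*

$$E\big[\psi(z+\tfrac r2\theta)\,\theta^Tv\big]\ge\frac1{4000n^2}.$$

**Proof.** In this proof all sampled quantities are held fixed, and probabilities refer to $X$, $Y$, and $\theta$. Write $y=h-t$. By (5), every point sampled in this iteration satisfies

$$0\le0.99\,y\le\hat h-t\le1.01\,y. \tag{8}$$

If $\gamma=0$, then at least half of the $Y_j$ have $y=0$, so $P(h(Y)=t)\ge0.48$. But $h(u)<t$ implies that each ray from $u$ meets $\{h=t\}$ at most once, so this set has volume zero. Hence $\gamma>0$.

Let $\bar y=y(\bar x)\ge0$. By (8) and the choice of $\bar x$, every poll point has $y(X_j)\le1.03\bar y$. Thus $P(y(X)\le1.03\bar y)\ge0.99$. Since $\bar x=\frac23(z-\frac12X)+\frac13X$ and $y(u)<0$, convexity gives, on this event,

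$$y(z-\tfrac12X)\ge0.98\,\bar y,\qquad y(\tfrac12u+\tfrac12X)\le0.52\,\bar y. \tag{9}$$

The point $z-\frac12X$ has the law of $Y$. Combining (8) and (9) with the definition of $\gamma$, we obtain

$$P(y(Y)\ge0.98\bar y)\ge0.99,\quad P(y(Y)\le1.02\gamma)\ge0.49,\quad P(y(Y)\ge0.99\gamma)\ge0.49. \tag{10}$$

The first two events intersect, so $\bar y\le1.05\gamma$. Consequently $\nu=\exp(-0.52\bar y/\gamma)\ge0.57$.

Let $\Psi(x)=E[\psi(x+\frac12X)]$. By (9) and (10),

$$\Psi(u/2)\ge0.99\nu,\qquad\Psi(z)\ge0.49e^{-1.02}\ge0.17.$$

On the first event in (10) we have $\psi(Y)\le\nu$, and on the third we have $\psi(Y)\le e^{-0.99}\le\frac23\nu$. Hence

$$\Psi(z)\le0.01+\nu\,(1-0.49/3)\le0.86\nu.$$

In particular, $u/2\neq z$. A convex function is locally Lipschitz in the interior of its domain, so **F3** applies at $z$. Concavity of $\log\Psi$ gives

$$\nabla\Psi(z)^T(\tfrac12u-z)\ge\Psi(z)\log\frac{\Psi(u/2)}{\Psi(z)}\ge0.17\log\frac{0.99}{0.86}\ge\frac1{50}.$$

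Finally, $\nabla\Psi(z)=60n\,E[\psi(z+\frac r2\theta)\theta]$, and $\|\frac12u-z\|\le1.05n$ by **F1**. The expectation in the statement is thus at least $1/(3150n^2)$. ∎

**Lemma 4.6** *For each fixed $u\in K_k$, the conditional probability that $h(u)<t_k$ and $u\notin K_{k+1}$ is at most $9Me^{-\ell}$.*

**Proof.** Let $v$ be the unit vector in the direction $u-2z$, chosen arbitrarily if $u=2z$. It is determined before the $\theta_j$ are drawn. Except with probability $(8M+8)e^{-\ell}$, the iteration is typical and the conclusions of Lemma 4.4 hold. Suppose that this is so and that $h(u)<t$, and condition on everything preceding the second stage.

Put $c_j=\theta_j^Tv\sqrt{n/(2\ell)}\in[-1,1]$. The variables $c_j(W_j-E[W_j])$ are independent, centered, and bounded by $2L$. By Lemma 4.3 their variances are at most one. Bernstein's inequality [6] shows that, except with probability $2e^{-\ell}$, their average has absolute value at most

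$$\sqrt{\frac{2\ell}M}+\frac{4L\ell}{3M}\le\frac3L.$$

Adding the bias from Lemma 4.3 and the deviation (6), we obtain

$$\Big|\frac1M\sum_jW_j\theta_j^Tv-E\big[\psi(z+\tfrac r2\theta)\theta^Tv\big]\Big|\le\frac5L\sqrt{\frac{2\ell}n}+\sqrt{\frac{8\ell}{nM}}\le\frac{10\ell}{\sqrt{nM}}<\frac1{4000n^2}.$$

Lemma 4.5 then gives $g^Tv>0$, so $u\in K_{k+1}$. The total failure probability is at most $(8M+10)e^{-\ell}\le9Me^{-\ell}$. ∎

### 4.3 Main Results

We first bound the error of Procedure SC.

**Theorem 4.7** *Let the sampler be admissible on $K_0$, let $T\ge5$, and suppose that $h\le\inf h+G$ on at least half the volume of $K_0$. Then SC draws at most $Cn^3T\log^3(2nT/\alpha)$ pairs, and with probability at least $1-\alpha$,*

$$f(\hat x)\le U\le\inf_{K_0}h+4Ge^{-T/(4n)}.$$

**Proof.** An iteration draws at most $3M(8\ell+1)s+M\ell s$ pairs, which gives the count. By Lemma 4.2, $P(f(\hat x)>U)\le6TMe^{-\ell}$.

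Let $\beta=(4(3/4)^T)^{1/n}$, so that $\beta\le\min\{1,4e^{-T/(4n)}\}$. For any $u\in K_0$, convexity gives $h\le h(u)+\beta G$ on the set

$$(1-\beta)u+\beta\{h\le\inf h+G\},$$

whose volume is at least $\frac12\beta^n\operatorname{vol}K_0$. Put $\tau=\inf h+\beta G$ and $Q=\{h\le\tau\}$. Letting $h(u)$ decrease to $\inf h$ and using (7), we find

$$\operatorname{vol}Q\ge2(3/4)^T\operatorname{vol}K_0\ge2\operatorname{vol}K_T.$$

Now draw $u$ uniformly from $Q$, independently of the run. Whatever the run does, $u\notin K_T$ with probability at least $1/2$. If $U>\tau$, then $h(u)<t_k$ for every $k$. Applying Lemma 4.6 at each iteration at which $u$ could be removed gives

$$\tfrac12P(U>\tau)\le P(U>\tau,\ u\notin K_T)\le9TMe^{-\ell}.$$

The two failure probabilities total at most $24TMe^{-\ell}\le\alpha$. ∎

The main theorem compares the output with each design $u$, allowing one standard error of a batch at $u$.

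**Theorem 4.8** *Under **A1**–**A3**, let $q\ge q_0$ and $T\ge5$. The MSC algorithm terminates, using at most $Cqn^3T\log^3(2mnT/\alpha)$ responses for each discrete setting it examines. With probability at least $1-\alpha$,*

$$f(\hat x)\le f(u)+\frac{\sigma(u)}{\sqrt q}+\frac bq+4\Gamma e^{-T/(4n)} \tag{11}$$

*for all $u\in\Theta$ with $u^d\in\mathcal N(\hat x^d)$.*

**Proof.** Each setting is examined at most once, and each move strictly decreases $U_i$, so the algorithm terminates. By Lemma 4.1, the sampler is admissible and $f_*+b/q\le h\le f+\sigma+b/q$. Theorem 4.7 thus applies on each $\Theta_j$ with $G=\Gamma$. Its conclusion holds for all calls with probability at least $1-\alpha$. For the final setting $i$ and any $j\in\mathcal N(i)$, we then have

$$f(\hat x)\le U_i\le U_j\le\inf_{\Theta_j}h+4\Gamma e^{-T/(4n)}.$$

The upper bound on $w$ in Lemma 4.1 gives (11). ∎

Since every run supplies an upper confidence bound, $q$ and $T$ need not be tuned.

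**Theorem 4.9** *Under **A1**–**A3**, there is an algorithm that is given only $\Theta$, $q_0$, $b$, $N$, and $\alpha$, uses at most $N$ responses, and has the following property. With probability at least $1-\alpha$, its output satisfies $f(\hat x)\le f(u)+\varepsilon$ for all $u\in\Theta$ and $\varepsilon\in(0,\Gamma]$ for which (1) holds.*

**Proof.** Let $J=1+\lfloor\log_2N\rfloor$. For each setting and each $q=2^jq_0$ with $0\le j<J$, run SC at level $\alpha/(mJ)$. Use the largest $T\ge5$ whose sample count is at most $N/(mJ)$, and omit the run if there is none. Return the design with the smallest $U$, or any design if all runs are omitted. With probability at least $1-\alpha$, the conclusion of Theorem 4.7 holds for every run.

Suppose that $u$ and $\varepsilon$ satisfy (1). Let $q$ be the least number of the form $2^jq_0$, $j\ge0$, that is at least $\max\{9\sigma^2(u)/\varepsilon^2,\,3b/\varepsilon\}$. Let $T_0=\lceil4n\log(12\Gamma/\varepsilon)\rceil\ge5$. If the constant in (1) is large enough, then $q,T_0,m,n\le N$, so this $q$ is among those tried. A run of $T_0$ iterations with this $q$ costs

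$$O\Big(n^4\Big(q_0+\frac{\sigma^2(u)}{\varepsilon^2}+\frac b\varepsilon\Big)\log\frac{2\Gamma}\varepsilon\,\log^3\frac{2N}\alpha\Big),$$

which by (1) is at most $N/(mJ)$. The run for this $q$ and the setting $u^d$ therefore has $T\ge T_0$. Each of the three error terms in (11) is at most $\varepsilon/3$, so that run returns $U\le f(u)+\varepsilon$. The selected design has $f(\hat x)$ no larger than this value. ∎

**Corollary 4.10** *Suppose **A1**–**A3** hold with $b=0$, and $\sigma(x_*)=0$ at some global minimizer $x_*$. Then there is an algorithm whose recommendation $\hat x_N$ after $N$ responses satisfies, with probability one,*

$$f(\hat x_N)-f_*\le\exp(-cN/\log^4N)\quad\text{for all sufficiently large }N,$$

*where $c>0$ depends only on $m$, $n$, and $q_0$.*

**Proof.** Apply Theorem 4.9 with budgets $2^k$ and levels $2^{-k}$ for $k=1,2,\dots$, and recommend the latest output. For large $N$, its budget is at least $N/4$. By the Borel–Cantelli lemma, only finitely many runs fail. Solving (1) for $\varepsilon$ with $u=x_*$ gives the result. ∎

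A different sampler covers standard deviations that vanish too slowly to be convex, such as $\sigma=(f-f_*)^a$ with arbitrarily small $a>0$.

**Corollary 4.11** *Let the responses be independent and normal. Suppose $f$ and $\sigma^p$ are convex for a known $p\ge1$, and $\sigma(x_*)=0$ at a global minimizer. Given $\Gamma$ and $\varepsilon\in(0,\Gamma]$, put $\lambda=\log(8\Gamma/\varepsilon)$. A $2\varepsilon$-optimal design can be found with probability at least $1-\alpha$ from $C_p\,mn^4\lambda\log^3(2mn\lambda/\alpha)$ responses, where $C_p$ depends only on $p$.*

**Proof.** Let $\mu_p$ be the $p$-th absolute moment of $N(0,2)$. From two responses, form

$$A=F_1,\qquad B=\varepsilon+\varepsilon^{1-p}|F_1-F_2|^p/\mu_p.$$

Then $w=\varepsilon+\varepsilon^{1-p}\sigma^p$ is convex and $w\ge\sigma$. Both variances are at most $(\mu_{2p}/\mu_p^2)w^2$, so averaging $\lceil\mu_{2p}/\mu_p^2\rceil$ such pairs gives an admissible sampler. We have $h(x_*)=f_*+\varepsilon$ and may take $G=\Gamma+\varepsilon^{1-p}\Gamma^p\le2\varepsilon(\Gamma/\varepsilon)^p$. Apply Theorem 4.7 to every setting with $T=\lceil4pn\lambda\rceil$ and level $\alpha/m$, and select the smallest $U$. ∎

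## 5 Computational Issues

Within a run of SC, the number of replications per stage depends neither on the iteration nor on the variance. The isotropic coordinates require no simulation, and we do not analyze the arithmetic cost of finding them. This section examines which parts of the sampling cost are unavoidable. The lower bounds apply to all randomized adaptive algorithms, and they have $m=1$.

### 5.1 Sample Sizes and Termination

The term $\log(1/\varepsilon)$ is necessary even without noise, since minimizing Lipschitz convex functions on a cube takes $\Omega(n\log(1/\varepsilon))$ evaluations [21, 7]. The other two terms in (1) are also necessary.

**Proposition 5.1** *Let $\Theta=[0,1]$. Suppose an algorithm uses $N$ responses and returns an $\varepsilon$-optimal point with probability at least $3/4$ on every problem of a given class.*

*(a) For normal responses with linear mean and constant variance $\sigma^2$, we have $N\ge\sigma^2/(9\varepsilon^2)$.*

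*(b) For linear sample paths with values in $[0,b]$ and $\sigma(x_*)=0$, where $b\ge3\varepsilon$, we have $N\ge b/(6\varepsilon)$.*

**Proof.** The means $3\varepsilon x$ and $3\varepsilon(1-x)$ have disjoint $\varepsilon$-optimal sets. The two laws of the run must therefore be at total variation distance at least $1/2$.

In case (a), each response contributes Kullback–Leibler divergence at most $9\varepsilon^2/(2\sigma^2)$, and Pinsker's inequality gives the claim.

In case (b), use the responses $b\chi x$ and $b\chi(1-x)$, where $\chi$ is Bernoulli with mean $3\varepsilon/b$. The two runs agree until some $\chi$ equals one, so the distance is at most $3\varepsilon N/b$. ∎

A user who knows $\Gamma$ and a bound on $\sigma(x_*)$ can choose the budget from (1). Without such knowledge, recognizing a good design can be exponentially more expensive than finding one.

**Proposition 5.2** *Let $\Theta=[-1,1]$, $0<\varepsilon\le1/9$, and $F_a(x,\omega)=x^2-2ax+x\xi$ with $\xi$ standard normal. Suppose that, for every $a\in[0,1]$, an algorithm stops almost surely and returns an $\varepsilon$-optimal point with probability at least $3/4$. Then its expected number of responses on $F_0$ is at least $1/(33\varepsilon)$.*

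**Proof.** A response at any $x$ can be generated from one observation of $N(-2a,1)$. The $\varepsilon$-optimal sets for $a=0$ and $a=3\sqrt\varepsilon$ are disjoint. The algorithm therefore defines a sequential test between these values with both error probabilities at most $1/4$. The divergence per observation is $18\varepsilon$, so Wald's lower bound [28] gives $18\varepsilon\,E_0[N]\ge\frac12\log3$. ∎

Corollary 4.10 applies to $F_0$. Its rate thus cannot be matched by a method that must certify its own accuracy throughout this family.

### 5.2 The Role of Convexity

Under the assumption $\sigma(x)\le\|x-x_*\|$ used in [29], a polynomial cost is unavoidable even for a quadratic mean. Some condition on the noise, such as **A3**, is therefore essential.

**Proposition 5.3** *Let $\Theta=[-1,1]^n$ and $1\le N\le(10^8\varepsilon)^{-n/(n+4)}$. For every algorithm using $N$ responses, there is a normal problem with $f(x)=\|x-a\|^2$, $a\in\Theta$, and a $1$-Lipschitz standard deviation $\sigma(x)\le\|x-a\|$, on which the output is $\varepsilon$-optimal with probability less than $1/2$.*

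**Proof.** Put $\rho=\sqrt\varepsilon$ and $R=3\rho(8N)^{1/n}<1$. A maximal $3\rho$-separated set $\mathcal A\subset\mathbb B(0,R)$ has at least $(R/3\rho)^n=8N$ points. For $a\in\mathcal A$, define

$$\bar\sigma(x)=\max\{\rho,\|x\|-R\},\qquad\sigma_a(x)=\min\{\|x-a\|,\bar\sigma(x)\}.$$

These functions agree outside $\mathbb B(a,\rho)$. Let $P_a$, $\bar P_a$, and $\bar P$ be the laws of the run for normal responses whose mean and standard deviation are, respectively,

$$(\|x-a\|^2,\sigma_a),\qquad(\|x-a\|^2,\bar\sigma),\qquad(\|x\|^2,\bar\sigma).$$

Let $\mathcal E_a$ be the event that a sampled point or the output lies in $\mathbb B(a,\rho)$. Success under $P_a$ implies $\mathcal E_a$. Moreover, $P_a(\mathcal E_a)=\bar P_a(\mathcal E_a)$, because the two runs can be coupled until the ball is first entered. The balls are disjoint, so some $a$ satisfies $\bar P(\mathcal E_a)\le(N+1)/(8N)\le1/4$.

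For every $x$,

$$\big|\|x-a\|^2-\|x\|^2\big|\le3R^2+2R\bar\sigma(x)\le5R^2\bar\sigma(x)/\rho.$$

By Pinsker's inequality, the total variation distance between $\bar P_a$ and $\bar P$ is at most

$$\frac{5R^2\sqrt N}{2\rho}\le1440\,\rho N^{(n+4)/(2n)}\le0.144.$$

Hence $P_a(\mathcal E_a)<1/2$. ∎

## 6 Conclusion

Under the convexity and moment conditions **A1**–**A3**, the leading cost of simulation optimization is set by the variance at the solution. When the kurtosis is bounded and that variance is zero, the error decreases at a nearly geometric rate in the total number of samples. For this class of problems, vanishing noise does keep sample sizes under control, as suggested in [26], provided that the sample variance is used to rank designs.

Two questions remain open. One is whether the power of $n$ can be reduced to that known for constant variance. The other is whether a mesh-based pattern search with practical constants can achieve the same guarantee.

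## References

[1] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 23(1):213–240, 2013.

[2] C. Audet and J. E. Dennis, Jr. Pattern search algorithms for mixed variable programming. *SIAM J. Optim.*, 11(3):573–594, 2000.

[3] P. L. Bartlett, V. Gabillon, and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. arXiv:1810.00997, 2018.

[4] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 51(4):540–556, 2004.

[5] G. Bhanot and A. D. Kennedy. Bosonic lattice gauge theory with noise. *Phys. Lett. B*, 157:70–76, 1985.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[7] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory*, 63(7):4709–4724, 2017.

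[8] A. Carpentier. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672, 2024.

[9] A. Ding, F. Rinaldi, and L. N. Vicente. Sequential test sampling for stochastic derivative-free optimization. arXiv:2509.14505, 2025.

[10] J. Du and L. J. Hong. Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective. arXiv:2604.13965, 2026.

[11] J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *J. Mach. Learn. Res.*, 20(68):1–55, 2019.

[12] A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *Proc. SODA*, 2005.

[13] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.

[14] M. Jebalia, A. Auger, and N. Hansen. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. *Algorithmica*, 59(3):425–460, 2011.

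[15] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 13:541–559, 1995.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] J. C. H. Lee and P. Valiant. Optimizing star-convex functions. In *Proc. FOCS*, 2016.

[18] J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. In *Proc. COLT*, 2024.

[19] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18(3):1269–1283, 1990.

[20] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *Proc. COLT*, 2009.

[21] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

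[23] Y. Rinott. On two-stage selection procedures and related probability-inequalities. *Comm. Statist.*, A7(8):799–811, 1978.

[24] P. A. Samuelson. How deviant can you be? *J. Amer. Statist. Assoc.*, 63:1522–1525, 1968.

[25] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *Proc. COLT*, 2013.

[26] T. A. Sriver, J. W. Chrissis, and M. A. Abramson. Pattern search ranking and selection algorithms for mixed variable simulation-based optimization. *European J. Oper. Res.*, 198(3):878–890, 2009.

[27] C. J. Umrigar and C. Filippi. Energy and variance optimization of many-body wave functions. *Phys. Rev. Lett.*, 94:150201, 2005.

[28] A. Wald. *Sequential Analysis*. Wiley, 1947.

[29] J. Zhan, Y. Xin, K. Jin, and Z. Zhang. A regularized online Newton method for stochastic convex bandits with linear vanishing noise. arXiv:2501.11127, 2025.

[30] Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. Preprint, arXiv:2612.49284, 2027.
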